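\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newcommand{\m}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Was}{\mathbb{W}_2}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{mainresult}{Main Result}

\title[Schr\"odinger Bridges without a Spectral Gap]{Large Temperature Schr\"odinger Bridges without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

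\begin{abstract}
We determine the large temperature behavior of Schr\"odinger bridges on every noncompact manifold satisfying $\mathrm{CD}(0,N)$, where the reference process has neither a stationary probability nor a spectral gap. The bridge is close to a noising-denoising process, provided that the noising is pinned at a base point. The error decays polynomially in the temperature $T$, with exact exponent $\min(\alpha,2)$, where $\alpha$ measures the slowest growth of harmonic functions. In the term of order $1/T$, the Lipschitz harmonic functions take the place of the first eigenfunctions. This rests on a second order ratio limit theorem for the heat kernel that needs no hypothesis on volume growth. We also find the optimal rate in the gradient flow approximation of Clerc, Conforti and Gentil: the Wasserstein error is $o(T^{-1/2})$ and square integrable in $T$, and no faster rate holds in general.
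\end{abstract}
\maketitle

\section{Introduction}
A denoising diffusion model \cite{song} carries data to noise along a fixed diffusion and returns along its time reversal. A Schr\"odinger bridge \cite{leonard,debortoli} joins two distributions $\mu$ and $\nu$ over $[0,T]$ by the process $P^T$ that is closest in relative entropy to a reference diffusion. The parameter $T$ is called the \textbf{temperature}.

Mulcahy \cite{mulcahy} showed that the two constructions nearly agree for large $T$ when the reference is the Ornstein-Uhlenbeck process or a reversible diffusion on a compact manifold. The asymptotics there are spectral. Let $\lambda_1$ be the spectral gap, let $(\psi_i)$ be an orthonormal basis of its eigenspace, and put $p_i=\int\psi_i\,d\mu$ and $q_i=\int\psi_i\,d\nu$. The marginals interact in the entropic cost through the term $-e^{-\lambda_1T}\sum p_iq_i$. On a compact manifold with $\mu=\nu$, the symmetric relative entropy between the bridge and the noising-denoising process is $e^{-\lambda_1T}(\sum q_i^2+o(1))$.

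In this paper we ask what governs the bridge when there is no gap and no equilibrium. We work on an arbitrary noncompact manifold $M$ with nonnegative Ricci curvature, or more generally under the condition $\mathrm{CD}(0,N)$. The \textbf{reference process} is
\begin{equation}\label{eq:ref}
dX_t=-\tfrac12\nabla U(X_t)\,dt+dB^M_t,
\end{equation}
and $r_t(x,y)$ is its transition density with respect to the infinite \textbf{reference measure} $\m=e^{-U}\mathrm{vol}$. We write $J(P,Q):=H(P|Q)+H(Q|P)$ for the symmetric relative entropy.

\textbf{Our construction.} The process \eqref{eq:ref} spreads out forever, while a bridge has to come back. For this reason it cannot serve as the noising process on all of $[0,T/2]$, see Remark \ref{rem:pin}. We therefore fix a base point $o\in M$ and condition \eqref{eq:ref} to be at $o$ at time $T$. Running this pinned process up to time $T/2$ is the \textbf{noising step}. Its dynamics do not depend on the data. Started from $x$, it ends with law $\ell_T(x,z)\m_T(dz)$, where
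\begin{equation}\label{eq:ell}
\m_T(dz):=\frac{r_{T/2}(o,z)^2}{r_T(o,o)}\,\m(dz),\qquad
\ell_T(x,z):=\frac{r_{T/2}(x,z)\,r_T(o,o)}{r_{T/2}(o,z)\,r_T(x,o)}.
\end{equation}
The \textbf{denoising step} follows the time reversal of the pinned process started from $\nu$. We noise $\mu$ and then denoise. With $\ell_T(\nu,z):=\int\ell_T(y,z)\nu(dy)$, the positions at times $0,T/2,T$ have the law
\begin{equation}\label{eq:Q}
\mu(dx)\cdot\ell_T(x,z)\,\m_T(dz)\cdot\frac{\ell_T(y,z)}{\ell_T(\nu,z)}\,\nu(dy).
\end{equation}
Joining them by bridges of \eqref{eq:ref} gives a path measure $Q^T$. Unlike in \cite{mulcahy}, no transport map is inserted at time $T/2$. The terminal law of $Q^T$ is exactly $\nu$ when $\mu=\nu$, and approximately $\nu$ otherwise.

The answer to our question involves harmonic functions. The Lipschitz harmonic functions vanishing at $o$ form a finite dimensional Hilbert space under the Lipschitz norm. Let $u_1,\dots,u_k$ be an orthonormal basis. Let $\alpha\ge1$ be the supremum of the exponents $\gamma$ such that a harmonic function bounded by $1$ on $B(o,\varrho)$ must oscillate by $O(\varrho^{-\gamma})$ on each fixed ball.

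\begin{mainresult}[Informal Statement of Theorems \ref{thm:first-order} and \ref{thm:exponent}]\label{mr:1}
For compactly supported marginals, $J(P^T,Q^T)$ decays polynomially in $T$. On each manifold, the optimal exponent valid for all such marginals is $\min(\alpha,2)$. Moreover, with $p_i=\int u_i\,d\mu$ and $q_i=\int u_i\,d\nu$,
\[
\lim_{T\to+\infty}T\,J(P^T,Q^T)=\sum_{i=1}^kq_i^2,
\]
and the marginals interact in the entropic cost through the term $-T^{-1}\sum p_iq_i$.
\end{mainresult}

Thus the two formulas of \cite{mulcahy} survive, with $1/T$ in place of $e^{-\lambda_1T}$ and $u_i$ in place of $\psi_i$.

On a fixed time window the pin is not needed, and the time $s$ marginal $\mu_s^T$ of $P^T$ approaches the heat flow $R_s^*\mu$. Our second result gives the optimal speed.

\begin{mainresult}[Informal Statement of Theorems \ref{thm:window} and \ref{thm:sharp}]\label{mr:2}
For fixed $s$, the distance $\Was(\mu_s^T,R_s^*\mu)$ is $o(T^{-1/2})$, and its square is integrable in $T$ at infinity. The factor $o(1)$ can tend to zero arbitrarily slowly, even for Brownian motion on a manifold of positive Ricci curvature.
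\end{mainresult}

\subsection{Related Works}\label{subsec:related}
\textbf{Large Temperature Schr\"odinger Bridges.} Exponential rates under $\mathrm{CD}(\kappa,\infty)$ with $\kappa>0$ are due to \cite{conforti,ct}. The comparison with a noising-denoising process glued at $T/2$, and the use of $J$ for it, are taken from \cite{mulcahy}.

The closest work in our setting is that of Clerc, Conforti and Gentil \cite{ccg}. Under $\mathrm{CD}(0,N)$ they prove $\Was(\mu_s^T,R_s^*\mu)=O(\sqrt{\log T/T})$. They point out that this may not be optimal, since their explicit examples converge at rate $1/T$. Main Result \ref{mr:2} settles this question: their bound can be improved on every manifold, but the exponent $1/2$ cannot.

\textbf{Heat Kernels at Large Time.} Under $\Ric\ge0$, Li \cite{li} proved that $\mathrm{vol}(B(o,\sqrt t))\,r_t(x,y)$ converges if the volume growth is Euclidean. Xu \cite{xu} showed that it need not converge otherwise. The convergence $r_t(x,\cdot)-r_t(o,\cdot)\to0$ in $L^1$ is studied in \cite{gpz}. Theorem \ref{thm:kernel} identifies the next term of this difference. It also shows that the cross ratio of the heat kernel, which is all that the bridge coupling depends on, always has an expansion to order $1/T$. We are not aware of an earlier result of this kind under $\Ric\geq0$ alone.

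\textbf{Harmonic Functions.} The Hilbert space of Lipschitz harmonic functions goes back to \cite{li,litam}; see also \cite{ccm}. Differences of heat kernels have been used to study harmonic functions on graphs and groups \cite{bdky,ozawa}. The link between Euclidean factors and extremals of the Poincar\'e inequality for heat kernel measures appears in \cite{heinnaber}. The monotone quantity in the proof of Proposition \ref{prop:diag} is the dual form of the metric of Gigli and Mantegazza \cite{gm}. The background metric in the proof of Theorem \ref{thm:sharp} is a doubly warped product of the kind used in \cite{kw,wei}.

\subsection{Outline of Paper}
Section \ref{sec:prelim} sets up the problem and states the heat kernel theorem. Sections \ref{sec:approx} and \ref{sec:flow} contain the precise forms of Main Results \ref{mr:1} and \ref{mr:2}. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
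\subsection{Diffusions on Manifolds}
The following is in force throughout.

\begin{assumption}\label{assumption}
$(M,g)$ is a smooth, complete, connected, noncompact Riemannian manifold of dimension $n$ without boundary, and $U\in C^\infty(M)$. For some $N\in[n,+\infty)$,
\begin{equation}\tag{$\mathrm{CD}(0,N)$}
\Ric+\nabla^2U-\frac{dU\otimes dU}{N-n}\ge0,
\end{equation}
where $N=n$ means that $U$ is constant and $\Ric\geq0$. The probability measures $\mu,\nu$ are supported in $\{|x|\le D\}$ for some $D\ge1$, where $|x|:=d(o,x)$.
\end{assumption}

Write $\Gamma(f,h)=\langle\nabla f,\nabla h\rangle$. The generator of \eqref{eq:ref} is $L=\frac12\Delta-\frac12\Gamma(U,\cdot)$, its semigroup is $(R_t)$, and $h$ is \textbf{harmonic} if $Lh=0$. We set $\rho_t:=r_t(o,\cdot)\m$, and $\nabla_1$ is the gradient in the first variable. Unless stated otherwise, $c$ and $C$ depend only on $N$, while constants in $O(\cdot)$ may depend on $M$ and $D$.

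We use the following standard consequences of $\mathrm{CD}(0,N)$. The process does not explode, $\m(M)=+\infty$, and the doubling bound $\m(B(x,\lambda\varrho))\le\lambda^N\m(B(x,\varrho))$ holds for $\lambda\geq1$. For each $\eta\in(0,\frac12)$, the Li-Yau bounds hold \cite{liyau,davies,jlz}:
\begin{equation}\label{eq:LY}
r_t(x,y)\ge\frac{e^{-(\frac12+\eta)d(x,y)^2/t}}{C_\eta\,\m(B(x,\sqrt t))},\qquad
\big(r_t+\sqrt t\,|\nabla_1r_t|+t|\partial_tr_t|\big)(x,y)\le\frac{C_\eta e^{-(\frac12-\eta)d(x,y)^2/t}}{\m(B(x,\sqrt t))}.
\end{equation}
By doubling, the balls may be centered at $y$ instead. The Bakry-Ledoux inequality \cite{bl} reads
\begin{equation}\label{eq:BL}
|\nabla R_tf|^2+\frac{4t}N(LR_tf)^2\le R_t|\nabla f|^2.
\end{equation}
Cutoffs and \eqref{eq:LY} extend it to all Lipschitz $f$. Finally, the local logarithmic Sobolev inequalities \cite[Section 5.5]{bgl}, together with \cite{ov}, give for bounded $f>0$ and any probability measure $\pi$
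\begin{equation}\label{eq:local}
t\,|\nabla\log R_tf|^2\le2\log\frac{\sup f}{R_tf},\qquad \Was^2(\pi,R_t^*\delta_x)\le2t\,H(\pi|R_t^*\delta_x).
\end{equation}

\subsection{Schr\"odinger Bridge}
The static bridge $\pi^T$ is the unique coupling of $\mu$ and $\nu$ attaining
\[
\cC_T(\mu,\nu):=\min_\pi\Big\{H(\pi|\mu\otimes\nu)-\int\log r_T\,d\pi\Big\}.
\]
The dynamic bridge $P^T$ draws its endpoints from $\pi^T$ and joins them by a bridge of \eqref{eq:ref}. If the marginals have finite entropy, $P^T$ is the usual entropy minimizer on path space, and its cost is $\cC_T(\mu,\nu)+H(\mu|\m)+H(\nu|\m)$. Define the centered cross ratio
\[
K_T(x,y):=\frac{r_T(x,y)\,r_T(o,o)}{r_T(x,o)\,r_T(o,y)}-1.
\]
There are positive continuous functions $a^T,b^T$ on the supports of $\mu,\nu$ such that \cite{leonard}
\begin{equation}\label{eq:product}
\pi^T(dx\,dy)=a^T(x)\,b^T(y)\,(1+K_T(x,y))\,\mu(dx)\nu(dy),\qquad\int b^Td\nu=1.
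\end{equation}

\subsection{Harmonic Functions}
Let $\cH$ be the space of Lipschitz harmonic functions with $u(o)=0$, and put $\|u\|:=\sup|\nabla u|$. The next fact is known \cite{li,litam}; its short proof is recalled in the Appendix.

\begin{proposition}\label{prop:H}
The norm $\|\cdot\|$ comes from an inner product $\langle\cdot,\cdot\rangle_\cH$, and $k:=\dim\cH\le n$. For $u,v\in\cH$ one has $R_tu=u$ and $\int|\Gamma(u,v)-\langle u,v\rangle_\cH|\,d\rho_t\to0$ as $t\to+\infty$.
\end{proposition}

We write $\bu=(u_1,\dots,u_k)$ for an orthonormal basis, with $\bu=0$ if $k=0$.

\begin{definition}\label{def:alpha}
The \textbf{harmonic exponent} $\alpha\in[0,+\infty]$ is the supremum of those $\gamma\ge0$ with the following property. For every $D\ge1$ there is a constant $C_{D,\gamma}$ such that
\[
|h(x)-h(o)|\le C_{D,\gamma}\,\varrho^{-\gamma}\sup_{B(o,\varrho)}|h|
\]
whenever $|x|\le D$, $\varrho\ge2D$, and $h$ is harmonic on $B(o,\varrho)$.
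\end{definition}

The following theorem is our substitute for the spectral expansion of the heat kernel.

\begin{theorem}\label{thm:kernel}
Locally uniformly in $x,y\in M$,
\begin{equation}\label{eq:LAN}
\lim_{t\to+\infty}\sqrt t\,\Big\|\frac{r_t(x,\cdot)}{r_t(o,\cdot)}-1-\frac{\langle\bu(x),\bu(\cdot)\rangle}t\Big\|_{L^2(\rho_t)}=0,
\end{equation}
and
\begin{equation}\label{eq:ratio}
\lim_{T\to+\infty}T\,K_T(x,y)=\langle\bu(x),\bu(y)\rangle.
\end{equation}
\end{theorem}

The idea is that every $u\in\cH$ is asymptotically extremal in the Poincar\'e inequality for $\rho_t$. As a result, the correlation of $u$ with any solution of the heat equation is nearly conserved between scale $1$ and scale $\sqrt t$. No blow-down limit is taken, so the possible nonuniqueness of tangent cones at infinity plays no role.

\section{Diffusion Approximation: Noncompact Manifold}\label{sec:approx}
We begin with the terms of order $1/T$.

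\begin{theorem}\label{thm:first-order}
Let $p=\int\bu\,d\mu$ and $q=\int\bu\,d\nu$. As $T\to+\infty$,
\begin{align}
T\,J(P^T,Q^T)&\longrightarrow|q|^2,\notag\\
T\big(\cC_T(\mu,\nu)-\cC_T(\mu,\delta_o)-\cC_T(\delta_o,\nu)+\cC_T(\delta_o,\delta_o)\big)&\longrightarrow-\langle p,q\rangle,\label{eq:cost}\\
T\Big(\frac{d\pi^T}{d(\mu\otimes\nu)}(x,y)-1\Big)&\longrightarrow\langle\bu(x)-p,\bu(y)-q\rangle,\label{eq:coupling}
\end{align}
the last limit being uniform on the supports.
\end{theorem}

In particular, \eqref{eq:cost} gives a Kantorovich-Rubinstein formula for the debiased cost:
\[
\lim_{T\to+\infty}T\big(2\cC_T(\mu,\nu)-\cC_T(\mu,\mu)-\cC_T(\nu,\nu)\big)=\sup_{Lu=0,\ |\nabla u|\le1}\Big(\int u\,d(\mu-\nu)\Big)^2.
\]
By \eqref{eq:coupling}, $\|\pi^T-\mu\otimes\nu\|_\TV=o(1/T)$ for all marginals if and only if every Lipschitz harmonic function is constant. In that case all the limits above vanish. The next theorem gives the exponent of decay on every manifold, although not a leading constant.

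\begin{theorem}\label{thm:exponent}
Let $\gamma_*:=\min(\alpha,2)$. Then $\gamma_*\in[1,2]$, and the following hold.
\begin{enumerate}
\item If $\gamma<\gamma_*$, then for all compactly supported $\mu,\nu$,
\[
J(P^T,Q^T)+\|\pi^T-\mu\otimes\nu\|_\TV=O(T^{-\gamma}).
\]
\item If $\gamma>\gamma_*$, there is a compactly supported $\mu=\nu$ for which
\[
\limsup_{T\to+\infty}T^\gamma J(P^T,Q^T)=\limsup_{T\to+\infty}T^\gamma\|\pi^T-\mu\otimes\nu\|_\TV=+\infty.
\]
\end{enumerate}
\end{theorem}

\textbf{Examples.} On $\mathbb R^n$ we have $\bu(x)=x$ and $1+K_T(x,y)=e^{\langle x,y\rangle/T}$. For $U=0$, this is the only manifold with $k=n$ \cite{ccm}. One can have $k\ge1$ without a Euclidean factor, as the metric \eqref{eq:metric} shows.

Next take a rotationally symmetric surface of nonnegative curvature, with pole $o$, that is a flat cone of angle $2\pi\vartheta\le2\pi$ outside a compact set. It is conformal to the plane, and $B(o,\varrho)$ becomes a disc of radius comparable to $\varrho^{1/\vartheta}$. Hence $\alpha=1/\vartheta$, and every exponent in $[1,2]$ occurs.

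\begin{remark}\label{rem:pin}
The pin cannot be dropped. By Proposition \ref{prop:basic} and \eqref{eq:ab} below, $\mu^T_{T/2}-\m_T$ and $R^*_{T/2}\mu-\rho_{T/2}$ tend to zero in total variation. For a large $\lambda=\lambda(N)$, we have $d\m_T/d\rho_{T/2}\le\frac12$ on $\{|z|\ge\lambda\sqrt T\}$. This set has $\rho_{T/2}$-measure at least $c$, by \eqref{eq:LY} and noncompactness. So $P^T$ stays a positive distance from any process whose first half is \eqref{eq:ref} started from $\mu$.
\end{remark}

\section{Gradient Flow Approximation: The Optimal Rate}\label{sec:flow}
Let $J_s(T)$ be the symmetric relative entropy, on the time interval $[0,s]$, between $P^T$ and the process \eqref{eq:ref} started from $\mu$. By time reversal, the results of this section also compare $P^T$ on $[T-s,T]$ with ordinary denoising.

\begin{theorem}\label{thm:window}
Let $s>0$ and $T_0=2(s+D^2)$. For $T\ge T_0$ we have $\Was^2(\mu_s^T,R_s^*\mu)\le2sJ_s(T)$ and $J_s(T)\le Cs/T$. Moreover,
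\[
\lim_{T\to+\infty}T\,J_s(T)=0,\qquad\int_{T_0}^{+\infty}J_s(T)\,dT\le Cs.
\]
\end{theorem}

Recall that $C$ depends only on $N$. The key input is a scale invariant estimate for the heat kernel on the diagonal, proved in the Appendix.

\begin{proposition}\label{prop:diag}
Put $\theta_T(x):=|\nabla_1\log r_T(x,x)|$. For all $x,y\in M$ and $T>0$,
\begin{equation}\label{eq:drift}
|\nabla_1\log r_T(x,y)|\le\theta_T(x)+C\,d(x,y)/T.
\end{equation}
Furthermore, $T\theta_T(x)^2\le C$, $\lim_{T\to+\infty}T\theta_T(x)^2=0$, and $\int_0^{+\infty}\theta_T(x)^2\,dT\le C$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:window}]
Let $X$ solve \eqref{eq:ref} with $X_0\sim\mu$, and put $B_\tau(x):=\int r_\tau(x,y)\,b^T(y)\,r_T(o,y)^{-1}\nu(dy)$. By \eqref{eq:product}, the density of $P^T$ on $[0,s]$ with respect to the law of $X$ is
\begin{equation}\label{eq:density}
B_{T-s}(X_s)/B_T(X_0).
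\end{equation}
For $T\ge T_0$ it is at most $C$, by \eqref{eq:LY}. The additional drift $\nabla\log B_{T-t}(x)$ is an average of $\nabla_1\log r_{T-t}(x,y)$ over points with $|y|\le D$. Girsanov's theorem, \eqref{eq:drift}, and $\E|X_t|^2\le C(D^2+t)$ give
\[
J_s(T)\le C\,\E\int_0^s|\nabla\log B_{T-t}(X_t)|^2dt\le C\,\E\int_0^s\theta_{T-t}(X_t)^2dt+\frac{Cs(s+D^2)}{T^2}.
\]
The three claims on $J_s$ now follow from the three claims on $\theta_T$, using dominated convergence and Tonelli's theorem. For the Wasserstein bound, apply \eqref{eq:local} conditionally on the initial point and use the convexity of $\Was^2$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\omega:(0,+\infty)\to(0,+\infty)$ tend to zero at infinity. There are a complete metric of positive Ricci curvature on $\mathbb R^8\times\mathbb S^2$ and a measure $\mu=\nu$ with smooth compactly supported density such that, for $U=0$,
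\[
\limsup_{T\to+\infty}\frac{\sqrt T}{\omega(T)}\,\Was(\mu_1^T,R_1^*\mu)=+\infty.
\]
\end{theorem}

The mechanism is that a constant drift moves the heat flow but leaves the bridges unchanged. A constant drift is incompatible with $\mathrm{CD}(0,N)$. We build a manifold with enough spare curvature to imitate one at infinitely many scales.

\section{Appendix}
\subsection{Notation and Preliminary Results}
Put
\[
\phi_T:=\frac{d\m_T}{d\rho_{T/2}}=\frac{r_{T/2}(o,\cdot)}{r_T(o,o)},\qquad c_T(x):=\frac{r_T(x,o)}{r_T(o,o)}=\int\frac{r_{T/2}(x,z)}{r_{T/2}(o,z)}\,\m_T(dz).
\]

\begin{proposition}\label{prop:basic}
Let $t=T/2$, $\tau\in[t/2,t]$, $|x|,|y|\le\sqrt t$, $z\in M$ and $\eta>0$.
\begin{enumerate}
\item[(i)] $\int e^{|z|^2/(2T)}\rho_t(dz)\le C$, and $\phi_T(z)+\sqrt T|\nabla\phi_T(z)|\le Ce^{-|z|^2/(2T)}$.
\item[(ii)] If $f\in C_c^\infty(M)$ and $\|f\|_{L^2(\rho_t)}\le1$, then $|R_\tau f(x)|+\sqrt t\,|\nabla R_\tau f(x)|+t|LR_\tau f(x)|\le C$.
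\item[(iii)] $c_T(x)^{\pm1}\le C$ and $|c_T(x)-1|\le C|x|/\sqrt T$. Also
\[
\ell_T(x,z)^{\pm1}\le C_\eta e^{\eta|z|^2/T},\qquad|\ell_T(x,z)-1|\le C_\eta|x|\,T^{-1/2}e^{\eta|z|^2/T}.
\]
\item[(iv)] $K_T(x,y)=\int(\ell_T(x,\cdot)-1)(\ell_T(y,\cdot)-1)\,d\m_T$, and $|K_T(x,y)|\le C|x||y|/T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Item (i) and the bound on $c_T^{\pm1}$ follow from \eqref{eq:LY} and doubling. For each $\eta'>0$ we have $|d(x,z)^2-|z|^2|\le\eta'|z|^2+C_{\eta'}t$. Hence \eqref{eq:LY} gives $r_t(o,z)\le C_\eta e^{\eta|z|^2/T}r_t(x,z)$ and
\[
\big(r_\tau+\sqrt t\,|\nabla_1r_\tau|+t|\partial_\tau r_\tau|\big)(x,z)\le C_\eta e^{\eta|z|^2/T}r_t(o,z).
\]
Item (ii) follows by Cauchy-Schwarz and (i). Integrating the gradient bound along a minimizing geodesic from $o$ to $x$ gives
\[
|r_t(x,z)/r_t(o,z)-1|\le C_\eta|x|T^{-1/2}e^{\eta|z|^2/T}.
\]
Since $\m_T\le C\rho_t$ and $c_T(x)\ell_T(x,z)=r_t(x,z)/r_t(o,z)$, we obtain (iii). The semigroup property gives $\int\ell_T(x,\cdot)\,d\m_T=1$ and $\int\ell_T(x,\cdot)\ell_T(y,\cdot)\,d\m_T=1+K_T(x,y)$. Together with (iii), this proves (iv).
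\end{proof}

We will truncate to the ball $\Omega_T:=\{|z|^2\le100\,T\log T\}$. Take $\eta=1/400$. For large $T$ and $|x|\le D$, items (i) and (iii) give
\begin{equation}\label{eq:trunc}
\sup_{z\in\Omega_T}|\ell_T(x,z)-1|=O(T^{-1/4}),\qquad\int_{\Omega_T^c}e^{3\eta|z|^2/T}\rho_{T/2}(dz)=O(T^{-40}).
\end{equation}

For Lipschitz $f,h$, define the bilinear forms
\[
\cA_t(f,h):=\int\Gamma(f,h)\,d\rho_t,\qquad\cV_t(f,h):=\frac1t\,\mathrm{Cov}_{\rho_t}(f,h),
\]
and abbreviate $\cA_t(f)=\cA_t(f,f)$, and likewise for other forms. By \eqref{eq:BL}, the function $s\mapsto\cA_s(R_{t-s}f)$ is nondecreasing on $[0,t]$. It\^o's formula for the martingale $R_{t-s}f(X_s)$ shows that its average over $[0,t]$ is $\cV_t(f)$. Therefore, for $0<s\le t$,
\begin{equation}\label{eq:mono}
|\nabla R_tf(o)|^2\le\cV_s(R_{t-s}f)\le\cV_t(f)\le\cA_t(f).
\end{equation}
If $0\le\mathcal Q'\le\mathcal Q$ are quadratic forms, Cauchy-Schwarz for $\mathcal Q-\mathcal Q'$ gives
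\begin{equation}\label{eq:CS}
|\mathcal Q(f,u)-\mathcal Q'(f,u)|^2\le\mathcal Q(f)\,\big(\mathcal Q(u)-\mathcal Q'(u)\big).
\end{equation}
Each integration by parts below pairs a function having bounded gradient and bounded $L$-image with one that has Gaussian decay together with its gradient. It is justified by Lipschitz cutoffs.

\subsection{Heat Kernel Proofs}
\begin{proof}[Proof of Proposition \ref{prop:H}]
For $u\in\cH$ the process $u(X_t)$ is a martingale, so $R_tu=u$. By \eqref{eq:BL}, $R_t|\nabla u|^2$ is nondecreasing in $t$ and lies between $|\nabla u|^2$ and $\|u\|^2$. Its gradient is $O(t^{-1/2})$ by \eqref{eq:LY}. So its limit is a constant, which must be $\|u\|^2$. Thus $\|u\|^2=\lim\cA_t(u)$ is a quadratic form.

Since $|\nabla u|^2\le\|u\|^2$, we get $\int\big||\nabla u|^2-\|u\|^2\big|\,d\rho_t\to0$. Polarization gives the claim for $\Gamma(u,v)$. In particular, the gradients of any finite orthonormal family are linearly independent at some point, so $k\le n$.
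\end{proof}

Since $\cV_t(u)$ is the average of $\cA_s(u)$ over $s\in[0,t]$, we also have
\begin{equation}\label{eq:extremal}
\cV_t(u)\uparrow\|u\|^2\quad\text{and}\quad\cA_t(u)-\cV_t(u)\to0\qquad(u\in\cH).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
\textbf{Step 1: proof of \eqref{eq:LAN}.} Let $t_j\to+\infty$, and let $f_j\in C_c^\infty(M)$ satisfy $\|f_j\|_{L^2(\rho_{t_j})}\le1$. Put $F_j=\sqrt{t_j}f_j$, so that $\cV_{t_j}(F_j)\le1$. Since $\int u_i\,d\rho_t=0$, by duality it suffices to show that, along a subsequence and locally uniformly in $x$,
\begin{equation}\label{eq:dual}
R_{t_j}F_j(x)-R_{t_j}F_j(o)-\sum_{i=1}^ku_i(x)\,\cV_{t_j}(F_j,u_i)\longrightarrow0.
\end{equation}

Set $v_j(s,x)=R_{t_j-s}F_j(x)-R_{t_j}F_j(o)$. For $s\le t_j/2$ and $|x|\le\sqrt{t_j}$, Proposition \ref{prop:basic}(ii) gives
\[
|\nabla v_j|\le C,\qquad|\partial_sv_j|=|Lv_j|\le Ct_j^{-1/2}.
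\]
Along a subsequence, $v_j(s,x)$ therefore converges locally uniformly to a Lipschitz function $v(x)$ that does not depend on $s$. It satisfies $v(o)=0$ and $Lv=0$ in distributions, so $v\in\cH$.

Fix $s>0$ and $u\in\cH$. The function $v_j(s,\cdot)$ has mean zero under $\rho_s$, and by \eqref{eq:mono} its variance is at most $s$. Hence it converges to $v$ weakly in $L^2(\rho_s)$. Apply \eqref{eq:CS} with $\mathcal Q=\cV_{t_j}$ and $\mathcal Q'=\cV_s(R_{t_j-s}\,\cdot)$. As $R_{t_j-s}u=u$, we get
\[
\big|\cV_{t_j}(F_j,u)-\cV_s(v_j(s,\cdot),u)\big|^2\le\|u\|^2-\cV_s(u).
\]
Let $j\to\infty$ and then $s\to\infty$. By \eqref{eq:extremal}, $\cV_{t_j}(F_j,u)\to\langle v,u\rangle_\cH$. So the left side of \eqref{eq:dual} tends to $v-\sum_i\langle v,u_i\rangle_\cH\,u_i=0$.

\textbf{Step 2: moments under $\m_T$.} Let $t=T/2$, $u,v\in\cH$ and $r=r_t(o,\cdot)$. By \eqref{eq:CS} for $\cV_t\le\cA_t$, and by \eqref{eq:extremal},
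\begin{equation}\label{eq:stein}
\frac1t\int fu\,d\rho_t=\cA_t(f,u)+o(1)\,\cA_t(f)^{1/2},
\end{equation}
uniformly over Lipschitz $f$.

First take $f=\phi_T$. Then $\cA_t(f)\le C/t$. Also $\cA_t(f,u)$ is a multiple of $\int\Gamma(r^2,u)\,d\m$, which vanishes because $u$ is harmonic.

Next take $f=v\phi_T$. Then $\cA_t(f)\le C\|v\|^2$. Using $\int\Gamma(vr^2,u)\,d\m=0$,
\[
\cA_t(f,u)=\int\Gamma(v,u)\,d\m_T+\frac1{2r_T(o,o)}\int v\,\Gamma(r^2,u)\,d\m=\frac12\int\Gamma(v,u)\,d\m_T.
\]
This tends to $\frac12\langle u,v\rangle_\cH$, by Proposition \ref{prop:H} and $\m_T\le C\rho_t$. Thus \eqref{eq:stein} yields
\begin{equation}\label{eq:moments}
\frac1{\sqrt t}\int u\,d\m_T\to0,\qquad\frac1t\int uv\,d\m_T\to\frac12\langle u,v\rangle_\cH.
\end{equation}

\textbf{Step 3: proof of \eqref{eq:ratio}.} Since $\m_T\le C\rho_t$, the expansion \eqref{eq:LAN} also holds in $L^2(\m_T)$. Integrating it and using \eqref{eq:moments} gives $c_T(x)=1+o(t^{-1/2})$. Hence, locally uniformly in $x$,
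\[
\big\|\sqrt t\,(\ell_T(x,\cdot)-1)-t^{-1/2}\langle\bu(x),\bu(\cdot)\rangle\big\|_{L^2(\m_T)}\to0.
\]
Proposition \ref{prop:basic}(iv) and \eqref{eq:moments} now give $tK_T(x,y)\to\frac12\langle\bu(x),\bu(y)\rangle$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diag}]
No constant depends on the base point, so we may take $x=o$. The first inequality in \eqref{eq:local} with $f=r_{T/2}(\cdot,y)$, together with \eqref{eq:LY}, gives
\[
|\nabla_1\log r_T(o,y)|\le C\big(T^{-1/2}+|y|/T\big).
\]
This proves $T\theta_T(o)^2\le C$, and also \eqref{eq:drift} when $|y|\ge\sqrt{T/2}$. For smaller $|y|$, note that $K_T(o,y)=0$ and
\[
\nabla_1K_T(o,y)=\nabla_1\log r_T(o,y)-\nabla_1\log r_T(o,o).
\]
By Proposition \ref{prop:basic}(iv), this vector has norm at most $C|y|/T$. So \eqref{eq:drift} holds.

Now fix a unit vector $e\in T_oM$ and define
\[
\Lambda_t(f):=\langle e,\nabla R_tf(o)\rangle,\qquad G_t:=\sup_{f\text{ Lipschitz}}\{2\Lambda_t(f)-\cA_t(f)\}.
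\]
By \eqref{eq:mono}, $0\le G_t\le1$. For $s<t$ put $\cD(f):=\cA_t(f)-\cA_s(R_{t-s}f)\ge0$. Testing $G_s$ with $R_{t-s}f$ gives
\begin{equation}\label{eq:G}
G_s\ge2\Lambda_t(f)-\cA_t(f)+\cD(f).
\end{equation}
In particular, $G$ is nonincreasing.

Take $s=T/2$ and $t=3T/4$, and let $(\varphi_j)$ be a maximizing sequence for $G_t$. By \eqref{eq:G}, $\limsup\cD(\varphi_j)\le G_s-G_t$. Comparing $\varphi_j$ with $\varphi_j+\lambda f$ for small $\lambda$ shows that $\cA_t(\varphi_j,f)\to\Lambda_t(f)$ for each Lipschitz $f$. We choose $f=r_{T/4}(o,\cdot)/r_T(o,o)$, for which
\[
\Lambda_t(f)=\langle e,\nabla_1\log r_T(o,o)\rangle,\qquad R_{T/4}f=\phi_T,\qquad\cD(f)\le\cA_t(f)\le C/T.
\]
An integration by parts gives
\[
\cA_t(\varphi_j,f)=\cA_s(R_{T/4}\varphi_j,\phi_T)+\cD(\varphi_j,f)=-\int LR_{T/4}\varphi_j\,d\m_T+\cD(\varphi_j,f).
\]
By \eqref{eq:BL}, $\int(LR_{T/4}\varphi_j)^2d\rho_s\le N\cD(\varphi_j)/T$. Since $\m_T\le C\rho_s$, Cauchy-Schwarz bounds both terms on the right by $C(\cD(\varphi_j)/T)^{1/2}$. Letting $j\to\infty$,
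\[
\langle e,\nabla_1\log r_T(o,o)\rangle^2\le\frac CT\big(G_{T/2}-G_{3T/4}\big).
\]
As $G$ is monotone with values in $[0,1]$, we have $G_{T/2}-G_{3T/4}\to0$ and $\int_0^\infty(G_{T/2}-G_{3T/4})\,dT/T\le\log\frac32$. Summing over an orthonormal basis of $T_oM$ finishes the proof.
\end{proof}

\subsection{Diffusion Approximation Proofs}
Extend $K_T$ bilinearly to measures, and set $\varepsilon_T=\varepsilon_T(D):=\max_{|x|\le D}K_T(x,x)$. By Proposition \ref{prop:basic}(iv), $|K_T(x,y)|\le\varepsilon_T=O(1/T)$ for $|x|,|y|\le D$.

\begin{proposition}\label{prop:reduce}
As $T\to+\infty$, uniformly on the supports,
\begin{align}
\frac{d\pi^T}{d(\mu\otimes\nu)}(x,y)&=1+K_T(\delta_x-\mu,\delta_y-\nu)+O(\varepsilon_T^2),\label{eq:r1}\\
\cC_T(\mu,\nu)&=\cC_T(\mu,\delta_o)+\cC_T(\delta_o,\nu)-\cC_T(\delta_o,\delta_o)-K_T(\mu,\nu)+O(\varepsilon_T^2),\label{eq:r2}\\
J(P^T,Q^T)&=K_T(\nu,\nu)+O(T^{-1/4}\varepsilon_T+T^{-40}).\label{eq:r3}
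\end{align}
\end{proposition}

\begin{proof}
The marginal constraints in \eqref{eq:product} read
\[
\frac1{a^T(x)}=1+\int K_T(x,\cdot)\,b^Td\nu,\qquad\frac1{b^T(y)}=\int(1+K_T(\cdot,y))\,a^Td\mu.
\]
They give $a^T=1+O(\varepsilon_T)$ and then $b^T=1+O(\varepsilon_T)$. Substituting back,
\begin{equation}\label{eq:ab}
a^T(x)=1-K_T(\delta_x,\nu)+O(\varepsilon_T^2),\qquad b^T(y)=1-K_T(\mu,\delta_y-\nu)+O(\varepsilon_T^2).
\end{equation}
This proves \eqref{eq:r1}. It also proves \eqref{eq:r2}, because
\[
\cC_T(\mu,\nu)=\int\log\frac{a^T}{r_T(\cdot,o)}\,d\mu+\int\log\frac{b^T}{r_T(o,\cdot)}\,d\nu+\log r_T(o,o).
\]

Under $P^T$, the positions at times $0,T/2,T$ have the law
\[
a^T(x)\,b^T(y)\,\ell_T(x,z)\,\ell_T(y,z)\,\mu(dx)\,\m_T(dz)\,\nu(dy),
\]
and they are joined by bridges of \eqref{eq:ref}. Comparing with \eqref{eq:Q},
\[
Z:=\frac{dP^T}{dQ^T}=a^T(x)\,b^T(y)\,\ell_T(\nu,z),\qquad J(P^T,Q^T)=\E_{Q^T}[(Z-1)\log Z].
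\]
Under $Q^T$, the midpoint $z$ has law $\ell_T(\mu,\cdot)\m_T$.

Since $(Z-1)\log Z\le(Z+1/Z)^2$, Proposition \ref{prop:basic}(iii) and \eqref{eq:trunc} show that the event $z\notin\Omega_T$ contributes $O(T^{-40})$. The same is true for its contribution to $\int(\ell_T(\nu,\cdot)-1)^2d\m_T=K_T(\nu,\nu)$. On $\Omega_T$ we have $\ell_T(\mu,z)=1+O(T^{-1/4})$ and
\[
(Z-1)\log Z=(1+O(T^{-1/4}))\big(\ell_T(\nu,z)-1+O(\varepsilon_T)\big)^2.
\]
After integration the cross term is $O(\varepsilon_T^{3/2})$, and \eqref{eq:r3} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first-order}]
Insert \eqref{eq:ratio} and $\varepsilon_T=O(1/T)$ in Proposition \ref{prop:reduce}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exponent}]
Let $\gamma_D:=\sup\{\gamma:\varepsilon_T(D)=O(T^{-\gamma})\}\ge1$. The first two steps show that $\inf_D\gamma_D=\gamma_*$. We write $t=T/2$.

We need two bounds on the exit time $\tau_\varrho$ of $B(o,\varrho)$:
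\begin{equation}\label{eq:exit}
\sup_x\E_x\tau_\varrho\le C\varrho^2,\qquad\sup_{|x|\le2\varrho/3}\mathrm P_x(\tau_\varrho\le t)\le Ce^{-c\varrho^2/t}.
\end{equation}
For the first, noncompactness provides $w$ with $|w|=2\varrho$. By \eqref{eq:LY}, $\mathrm P_x(X_{\varrho^2}\in B(w,\varrho))\ge c$ for all $x\in B(o,\varrho)$, and we iterate. The second follows from the Gaussian tails in \eqref{eq:LY} and the strong Markov property at $\tau_\varrho$.

\textbf{Step 1: $\gamma_D\ge\gamma_*$.} We use the classical scheme of harmonic replacement on dyadic balls. Let $0<\gamma<\gamma_*$, and let $v=R_tf$ with $f\in C_c^\infty(M)$ and $\|f\|_{L^2(\rho_t)}\le1$. On $\{|x|\le\sqrt t\}$ we have $|v|\le C$ and $|Lv|\le C/t$.

Let $j_0\le j\le j_1$ be the range of integers with $2D\le2^j\le\sqrt t$, and put $h_j(x)=\E_xv(X_{\tau_{2^j}})$. On $B(o,2^j)$ this function is harmonic, and $|h_j-v|\le C4^j/t$ by Dynkin's formula and \eqref{eq:exit}. Write
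\[
v=(v-h_{j_0})+\sum_{j=j_0}^{j_1-1}(h_j-h_{j+1})+h_{j_1},
\]
and apply Definition \ref{def:alpha} to each harmonic term. As $\gamma<2$, we get for $|x|\le D$, uniformly in $f$,
\[
|v(x)-v(o)|=O\Big(\frac1t+\sum_{j\le j_1}\frac{2^{(2-\gamma)j}}t+t^{-\gamma/2}\Big)=O(t^{-\gamma/2}).
\]
By duality, $\|r_t(x,\cdot)/r_t(o,\cdot)-1\|^2_{L^2(\rho_t)}=O(t^{-\gamma})$. Since $c_T(x)^2K_T(x,x)$ is the variance of $r_t(x,\cdot)/r_t(o,\cdot)$ under $\m_T\le C\rho_t$, it follows that $\varepsilon_T=O(T^{-\gamma})$.

\textbf{Step 2: $\inf_D\gamma_D\le\gamma_*$.} Let $0<\gamma<\min(3,\inf_D\gamma_D)$. We show that $\gamma\le\alpha$ and $\gamma\le2$. By Cauchy-Schwarz on $\Omega_T$ and \eqref{eq:trunc}, for $|x|\le D$,
\[
\Big\|\frac{r_t(x,\cdot)}{c_T(x)}-r_t(o,\cdot)\Big\|_{L^1(\m)}=\int|\ell_T(x,\cdot)-1|\,d\rho_t\le\big(\m(\Omega_T)\,r_T(o,o)\,\varepsilon_T\big)^{1/2}+O(T^{-40}).
\]
Here $\m(\Omega_T)r_T(o,o)\le C(\log T)^{N/2}$. Both kernels have mass one, so $|1/c_T(x)-1|$ obeys the same bound. Therefore, for every $D$,
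\begin{equation}\label{eq:L1}
\sup_{|x|\le D}\|r_t(x,\cdot)-r_t(o,\cdot)\|_{L^1(\m)}=O(t^{-\gamma/2}).
\end{equation}

Let $h$ be harmonic on $B(o,\varrho)$ with $|h|\le1$ and $\varrho\ge2D$, and extend it by zero. Optional stopping at $\tau_{3\varrho/4}$ and \eqref{eq:exit} give $|h-R_th|\le Ce^{-c\varrho^2/t}$ on $\{|x|\le D\}$. Taking $t=\varrho^{2-2\delta}$ in \eqref{eq:L1} yields $|h(x)-h(o)|=O(\varrho^{-\gamma(1-\delta)})$, for each small $\delta>0$ and uniformly in $h$. Hence $\gamma\le\alpha$.

Next let $f\in C_c^\infty(M)$ be a probability density. Since $\int Lf\,d\m=0$, \eqref{eq:L1} gives
\[
\|\partial_tR_tf\|_{L^1(\m)}=\|R_tLf\|_{L^1(\m)}=O(t^{-\gamma/2}).
\]
If $\gamma>2$, then $R_tf$ converges in $L^1(\m)$ to a probability density. But $R_tf\to0$ pointwise, by \eqref{eq:LY} and $\m(M)=+\infty$. Hence $\gamma\le2$.

\textbf{Step 3: conclusion.} We now know that $\gamma_*\ge1$, and (1) follows from Step 1 and Proposition \ref{prop:reduce}.

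For (2) we may assume $\gamma\le3$. Choose $D$ with $\gamma_D<\gamma$, and then $\gamma'$ with $\gamma_D<\gamma'<\min(\gamma,\gamma_D+\frac18)$. The error terms in \eqref{eq:r1} and \eqref{eq:r3} are $o(T^{-\gamma'})$.

On the Banach space of signed measures on $\{|x|\le D\}$, the seminorm $\zeta\mapsto(T^{\gamma'}K_T(\zeta,\zeta))^{1/2}$ has norm $(T^{\gamma'}\varepsilon_T)^{1/2}$. This tends to infinity along a sequence $T\to+\infty$. The uniform boundedness principle and the Jordan decomposition give a probability measure $\nu_0$ with $\limsup T^{\gamma'}K_T(\nu_0,\nu_0)=+\infty$.

Take $\mu=\nu=\frac12(\nu_0+\delta_o)$. Since $K_T(o,\cdot)=0$,
\[
K_T(\nu,\nu)=K_T(\nu_0-\mu,\nu_0-\nu)=\tfrac14K_T(\nu_0,\nu_0).
\]
The claim for $J$ follows from \eqref{eq:r3}. The claim for total variation follows by integrating \eqref{eq:r1} against $\nu_0\otimes\nu_0\le4\,\mu\otimes\nu$.
\end{proof}

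\subsection{Proof of Theorem \ref{thm:sharp}}
We construct a weighted example on $\mathbb R^8$ and remove the weight at the end. For $j\ge1$, choose $T_j\ge16^j$ with $\omega(T_j)\le4^{-j}$. Let $\epsilon\in(0,1)$ be a small absolute constant, and put
\[
A_j:=\sqrt{T_j}/\epsilon,\qquad\beta_j:=\epsilon2^{-j}/A_j=\epsilon^22^{-j}/\sqrt{T_j}.
\]
In this proof all constants, including those in $O(\cdot)$, are absolute. In particular they do not depend on $\epsilon$ or $j$.

\textbf{Step 1: the metric.} On $\mathbb R\times\mathbb R^7$, let $\xi$ be the first coordinate, $\varrho$ the radius in $\mathbb R^7$, and $o$ the origin. Consider the smooth complete metric
\begin{equation}\label{eq:metric}
g=w_1(\varrho)^2d\xi^2+d\varrho^2+w_2(\varrho)^2g_{\mathbb S^6},\quad w_1=1+\frac12\sum_{j\ge1}\frac{2^{-j}A_j}{\sqrt{A_j^2+\varrho^2}},\quad w_2=\frac{\varrho}{(1+\varrho^2)^{1/4}}.
\end{equation}
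Put $\kappa:=-w_1'/\varrho=\frac12\sum_j2^{-j}A_j(A_j^2+\varrho^2)^{-3/2}$. Direct differentiation gives
\begin{gather*}
1\le w_1\le\tfrac32,\qquad w_1''\le2\kappa,\qquad c\sum_j2^{-j}A_j^{-2}1_{\{\varrho\le2A_j\}}\le\kappa\le\frac1{2(1+\varrho^2)},\\
0<w_2'\le1,\qquad\frac1{2\varrho}\le\frac{w_2'}{w_2}\le\frac1\varrho,\qquad-\frac{w_2''}{w_2}=\frac{6+\varrho^2}{4(1+\varrho^2)^2}\ge\frac\kappa2.
\end{gather*}
The eigenvalues of the Ricci tensor are
\[
-\frac{w_1''}{w_1}-6\frac{w_1'w_2'}{w_1w_2},\qquad-\frac{w_1''}{w_1}-6\frac{w_2''}{w_2},\qquad-\frac{w_2''}{w_2}+5\frac{1-(w_2')^2}{w_2^2}-\frac{w_1'w_2'}{w_1w_2}.
\]
Hence $\Ric\ge\frac\kappa2g$. We also have
\[
\Delta\xi=0,\qquad|\nabla\xi|=1/w_1,\qquad|\nabla^2\xi|\le C\varrho\kappa,\qquad|\nabla^2\varrho|\le C/\varrho,
\]
and the volume of $B(o,A)$ is comparable to $A^5$ for $A\ge1$.

\textbf{Step 2: a family of weights.} Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set $F_j=(\xi/A_j)\,\chi(\xi/A_j)\,\chi(\varrho/A_j)$. This function equals $\xi/A_j$ on $B(o,A_j)$, is supported in $B(o,6A_j)\cap\{\varrho\le2A_j\}$, and satisfies
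\[
|F_j|\le2,\qquad|\nabla F_j|\le C/A_j,\qquad|\Delta F_j|\le C/A_j^2,\qquad|\nabla^2F_j|\le C(A_j^{-2}+\kappa).
\]
For $\sigma\in\{0,1\}^{\mathbb N}$ let $U_\sigma:=\epsilon\sum_j\sigma_j2^{-j}F_j$. The lower bound on $\kappa$ and Cauchy-Schwarz give $|\nabla^2U_\sigma|+|\nabla U_\sigma|^2\le C\epsilon\kappa$. So for small $\epsilon$, every $U_\sigma$ satisfies $\mathrm{CD}(0,9)$ with strict inequality.

Let $(R_s)$ be the semigroup of any of these weights. By \eqref{eq:LY} and the volume growth, $\|R_s1_{B(o,6A)}\|_\infty\le C\min(1,A/\sqrt s)^5$ for $A\ge1$. Minkowski's inequality then gives, for every $\sigma$,
\begin{equation}\label{eq:kato}
\int_0^\infty\big\|R_s|\nabla U_\sigma|^2\big\|_\infty^{1/2}\frac{ds}{\sqrt s}\le C\epsilon\sum_j\frac{2^{-j}}{A_j}\int_0^\infty\min\Big(1,\frac{A_j}{\sqrt s}\Big)^{5/2}\frac{ds}{\sqrt s}\le C\epsilon.
\end{equation}

\textbf{Step 3: a test statistic.} Fix $\mu=\nu$ with a smooth density supported in $B(o,1)$. Let $X$ solve \eqref{eq:ref} for $U_\sigma$ with $X_0\sim\mu$. With $T=T_j$ and $\zeta:=\xi(X_1)-\xi(X_0)$, define
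\[
Y_j(\sigma):=\E\big[\zeta\,\big(c_T(X_1)-c_T(X_0)\big)\big].
\]
By \eqref{eq:LY}, $c_T\le C$ and $|\nabla c_T|\le C/\sqrt T$ everywhere. For large $T$, $|x|,|y|\le1$ and all $z$, we claim that
\[
\frac{r_{T-1}(z,y)}{r_T(x,y)}=\frac{c_T(z)(1+K_T(z,y))}{c_T(x)(1+K_T(x,y))}+O\Big(\frac1T\Big)=1+c_T(z)-c_T(x)+O\Big(\frac{1+|z|^2}T\Big).
\]
The first equality is the time derivative bound in \eqref{eq:LY}. The second follows from Proposition \ref{prop:basic}(iii) and (iv) if $|z|\le\sqrt{T/2}$. It is trivial otherwise, because all terms are bounded.

The density \eqref{eq:density} with $s=1$ is an average over $y$ of these ratios, and it has conditional mean one given $X_0$. As $\xi$ is $1$-Lipschitz,
\begin{equation}\label{eq:test}
\Was(\mu_1^T,R_1^*\mu)\ge\Big|\int\xi\,d(\mu_1^T-R_1^*\mu)\Big|\ge|Y_j(\sigma)|-C/T.
\end{equation}

\textbf{Step 4: switching on one scale.} Write $T=T_j$ and $\beta=\beta_j\le T^{-1/2}$. Suppose that $\sigma_j=0$, and let $\sigma'$ differ from $\sigma$ only in its $j$th entry. From now on, primes denote objects attached to $\sigma'$. Put $W=U_{\sigma'}-U_\sigma=\epsilon2^{-j}F_j$.

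The function $q_s:=e^{-W/2}r_s'(\cdot,o)$ is the heat kernel at $o$, with respect to $\m$, of $L-V$, where
\[
V=e^{W/2}Le^{-W/2}=-\tfrac14\Delta W+\tfrac14\Gamma(U_\sigma,W)+\tfrac18|\nabla W|^2.
\]
Thus $|V|\le C\beta(A_j^{-1}+|\nabla U_\sigma|)$. By \eqref{eq:kato} and $\sqrt T/A_j=\epsilon$,
\[
I:=\int_0^{T/2}\big(\|R_sV^2\|_\infty^{1/2}+\|R_s'V^2\|_\infty^{1/2}\big)\frac{ds}{\sqrt s}\le C\epsilon\beta.
\]
Duhamel's formula reads $q_T-r_T(\cdot,o)=-\int_0^TR_s(Vq_{T-s})\,ds$. We estimate it on $B(o,\sqrt T)$ in two ranges.
\begin{itemize}
\item For $s\le T/2$, use $q_{T-s}\le Cr_T(o,o)$ and $|\nabla R_sf|^2\le R_s(f^2)/s$. The latter is \eqref{eq:mono} at an arbitrary base point.
\item For $s\ge T/2$, use $r_s+\sqrt T|\nabla_1r_s|\le Cr_T(o,o)$ and $\int|V|q_{T-s}\,d\m\le CR'_{T-s}|V|(o)$.
\end{itemize}
The result is
\[
T^{-1/2}|q_T-r_T(\cdot,o)|+|\nabla q_T-\nabla_1r_T(\cdot,o)|\le CI\,r_T(o,o).
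\]
Since $q_T(o)$ is comparable to $r_T(o,o)$ and $|\nabla c_T|\le C/\sqrt T$, it follows that $|\nabla(q_T/q_T(o)-c_T)|\le C\epsilon\beta$ on $B(o,\sqrt T)$. On this ball $c_T'=e^{\beta\xi/2}q_T/q_T(o)$. Therefore
\[
c_T'(z)-c_T(z)=\tfrac12\beta\,\xi(z)+O(\epsilon\beta|z|)+O(|z|^2/T).
\]
Outside the ball this holds trivially.

The drifts of $X$ and $X'$ differ by at most $C\beta$. By Girsanov's theorem, the density between their laws on $[0,1]$ is within $C\beta$ of $1$ in $L^2$. Replacing $X'$ by $X$ in $Y_j(\sigma')$ therefore costs $O(\beta/\sqrt T)=O(1/T)$. Hence
\[
Y_j(\sigma')-Y_j(\sigma)=\tfrac12\beta\,\E\zeta^2+O(\epsilon\beta)+O(1/T).
\]
The variable $\zeta$ is a martingale increment of variance at least $4/9$, plus a drift term bounded by $C\epsilon$. So $\E\zeta^2\ge1/3$ for small $\epsilon$. Also $\beta_jT_j\ge\epsilon^22^j\to+\infty$. We may thus fix $\epsilon$ so that, for all large $j$ and uniformly in the other entries of $\sigma$,
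\begin{equation}\label{eq:flip}
Y_j(\sigma')-Y_j(\sigma)\ge\beta_j/8.
\end{equation}

\textbf{Step 5: choice of the weight.} The functions $U_\sigma$, $|\nabla U_\sigma|^2$ and $\Delta U_\sigma$ depend continuously on $\sigma$ in the uniform norm. By the Feynman-Kac formula, each $Y_j$ is continuous, hence measurable.

Let the $\sigma_j$ be independent fair coin flips. By \eqref{eq:flip}, the event $|Y_j|\ge\beta_j/16$ has probability at least $1/2$ for all large $j$. By Fatou's lemma, some $\sigma$ belongs to infinitely many of these events. For this $\sigma$ and infinitely many $j$, \eqref{eq:test} gives
\[
\sqrt{T_j}\,\Was(\mu_1^{T_j},R_1^*\mu)\ge\frac{\epsilon^22^{-j}}{17}\ge\frac{\epsilon^22^j}{17}\,\omega(T_j).
\]

\textbf{Step 6: removing the weight.} Put $\psi=\lambda e^{-U_\sigma/2}$, and give $\mathbb R^8\times\mathbb S^2$ the metric $g+\psi^2g_{\mathbb S^2}$. Its Ricci tensor has no mixed terms. On horizontal vectors it equals $\Ric+\nabla^2U_\sigma-\frac12dU_\sigma\otimes dU_\sigma>0$. On vertical unit vectors it equals $\psi^{-2}-\Delta\psi/\psi-|\nabla\psi|^2/\psi^2$, which is positive for small $\lambda$ because $U_\sigma$, $\nabla U_\sigma$ and $\Delta U_\sigma$ are bounded.

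Brownian motion for this metric projects to \eqref{eq:ref} with potential $U_\sigma$. Take both marginals to be the product of $\mu$ with the uniform measure on $\mathbb S^2$. Integrating the heat kernel over a fiber shows that the Schr\"odinger potentials of the base solve the lifted problem. So the lifted bridge projects to $P^T$. The projection is $1$-Lipschitz, and the lower bound of Step 5 persists. \qed

\end{document}
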